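# How Many Users Does Locally Private Frequent Itemset Mining Need? Instance and Minimax Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Existing protocols for frequent itemset mining under $\epsilon$-local differential privacy (LDP) guess a small candidate set and come with no accuracy guarantee. We give a protocol that is correct on every distribution, and lower bounds that allow arbitrary interaction. When $\epsilon\le1$ and each item's probability given the earlier items varies by at most a factor $B$ and stays away from 1, the cost is governed by one explicit sum over the frequent itemsets and their negative border. Even an always-correct protocol tuned to the distribution must pay this sum, for a task whose threshold is lowered by the accuracy $\alpha$ and whose parameters are then scaled by $B^{-j}$. Here $j$ is the length of the longest candidate, $\alpha$ is at most a seventh of the threshold, and the bounds match up to $(B\log(1/\alpha))^{O(j)}$ and a logarithm. For top-$k$ mining with at most $\ell$ items per user, let $J=\lceil\log k/\log\ell\rceil$. For $\epsilon\le 1$ and $\alpha\le2^{-J}/12$, the minimax number of users is $\max\{\ell^J,k^{1+1/J}\}/(\epsilon\alpha)^2$, up to logarithms and a factor $(J+1)^{O(J)}$. For $k\le\ell$ and $\alpha\le1/24$ we determine it, up to logarithms, for every $\epsilon>0$.**

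## I. Introduction

Under local differential privacy, users randomize their data before an untrusted aggregator sees it. When each user holds a set of items, a basic task is to find the itemsets that many users hold. Qin et al. [19] treated single items. Wang, Li and Jha [24] gave the first protocol for itemsets, SVSM. It finds frequent items by padding and sampling, guesses $2k$ itemsets from products of item frequencies, and estimates only those.

This work and its successors are evaluated by experiment. They leave open how many users are needed to mine correctly, and which property of the data determines that number.

The answer turns on the itemsets that are *not* reported. An infrequent itemset whose proper subsets are all frequent belongs to the *negative border* [17]. A correct protocol must rule out each such itemset, and under LDP this can cost much more than estimating the frequent ones.

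Let $\mathcal C$ consist of the frequent itemsets and the negative border. Let $\Delta_x$ be the accuracy to which the frequency of $x$ must be known. If the items are independent, with frequencies $p_a\le1/2$, the number of users is governed by $K/\epsilon^2$, where

$$K=\max_{T}\ \sum_{x\in\mathcal C,\ x\supseteq T}\ \frac{1}{\Delta_x^2}\prod_{a\in x\setminus T}p_a .$$

The term $T=\emptyset$ is the expected weighted number of candidates in a transaction. The other terms are the corresponding counts among the users who hold $T$. They appear because privacy forces every user to be as noisy as these groups require.

The same formula governs a wide class of correlated distributions, which we call *regular*. The lower bound holds at each distribution in the class, even for a protocol designed with that distribution in mind. The difficulty is that correlations can reveal a planted itemset. We therefore plant it in the independent random numbers that generate a transaction. There the perturbations are exactly orthogonal, whatever the correlations between items.

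Our contributions are the following.

- We give a protocol, BCM, that is correct on every distribution and needs no padding length. For $\epsilon\le1$ we bound its cost on each distribution (Theorems 2 and 3).
- For $\epsilon\le1$ we prove a lower bound at every $B$-regular distribution. It matches BCM within a logarithm and $(B\log(1/\alpha))^{O(j)}$, after the change of parameters stated in Corollary 1. For independent items with frequencies at most $1/2$, the only change is to lower the threshold by $\alpha$.
- We find the minimax cost of top-$k$ mining for $\epsilon\le 1$ and $\alpha\le2^{-J}/12$, up to logarithms and $(J+1)^{O(J)}$ (Theorems 4 and 7). For $2\le k\le\ell$, $\alpha\le1/24$ and every $\epsilon>0$, it is
$$\tilde\Theta\left(\frac1{\alpha^2}\Big(1+\frac{\ell}{\min\{\epsilon,\epsilon^2\}}+\frac{k^2}{\epsilon^2}\Big)\right).$$

The bounds are tight up to polylogarithmic factors when $j$ and $B$, or $J$, are bounded. We do not obtain such tightness for long itemsets.

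**Roadmap.** Section II gives background and Section III defines the problems. Section IV builds a frequency oracle, which Section V uses for mining. Section VI proves the lower bounds. Section VII discusses related work and Section VIII concludes.

## II. Background

There is a set $I$ of $d$ items. Users hold independent *transactions* $v\subseteq I$ drawn from an unknown distribution $D$. The frequency of $x\subseteq I$ is $f_x=\Pr[x\subseteq v]$. An *itemset* is a nonempty subset of $I$.

### A. Local Privacy with Interaction

The aggregator's coins are public. It may contact users adaptively and repeatedly, and it decides when to stop. Messages come from countable sets and protocols always halt. We number users in order of first contact.

**Definition 1** ($\epsilon$-LDP)**.** *A protocol is $\epsilon$-LDP if, for every value of the public coins, changing one user's transaction changes the probability of each transcript by a factor of at most $e^\epsilon$.*

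This is the fully interactive model, which can be exponentially stronger than the model in which each user speaks once [14]. Our lower bounds hold in the former, and our protocols work in the latter.

### B. A One-Bit Randomizer

We use a public-coin form of the randomizer of Duchi, Jordan and Wainwright [7]. Let $\rho=\tanh(\epsilon/2)$, and let $g$ be a fresh public standard Gaussian vector. A user holding a vector $u$ with $\|u\|_2\le1$ sends $z\in\{-1,1\}$ with mean $\rho\|u\|_2\,\mathrm{sign}\langle g,u\rangle$. The aggregator forms
$$\hat u=\sqrt{\pi/2}\;\rho^{-1}z\,g .$$

**Lemma 1** (Randomizer)**.** *The report is $\epsilon$-LDP and $\mathrm E[\hat u\mid u]=u$. For $\epsilon\le1$, the average of one coordinate of $\hat u$ over $n$ users is within $t$ of its mean, except with probability $2e^{-cn\epsilon^2t^2}$, for an absolute constant $c>0$.*

*Proof.* Each value of $z$ has probability between $(1-\rho)/2$ and $(1+\rho)/2$, and the ratio of these is $e^\epsilon$. By rotation invariance, $\mathrm E[g\,\mathrm{sign}\langle g,u\rangle]=\sqrt{2/\pi}\,u/\|u\|_2$ for $u\neq0$, which gives the mean. Each coordinate of $zg$ has the absolute value of a standard Gaussian, and $\rho\ge\epsilon/3$. The tail bound is then Hoeffding's inequality for sub-Gaussian variables [23, Section 2.6]. □

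## III. Itemset Mining under LDP

### A. Problem Definition

In both tasks, the output is a list of itemsets with frequency estimates, and every estimate must be within $\alpha$ of the truth.

- **$(\theta,\alpha)$-mining**, for $0<\alpha<\theta\le1$. The list must contain every itemset with $f_x\ge\theta$, and none with $f_x<\theta-\alpha$.
- **Top-$k$ mining**, for $2\le k<2^d$. The list must contain exactly $k$ itemsets, and $f_y\ge f_x-\alpha$ must hold whenever $y$ is listed and $x$ is not.

A protocol is *correct on $D$* if its output is valid with probability at least $0.9$. It *uses $n$ users on $D$* if it contacts at most $n$ users with probability at least $0.9$.

Let $\mathrm{OPT}(D;\theta,\alpha)$ be the least number of users used on $D$ by an $\epsilon$-LDP protocol for $(\theta,\alpha)$-mining that is correct on every distribution. The minimizing protocol may depend on $D$.

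### B. Candidates and Regular Distributions

Fix $D$, $\theta$ and $\alpha$, and define
$$\mathcal C=\{x\ne\emptyset:\ f_y\ge\theta-\alpha\text{ for all }y\subsetneq x\},\qquad \Delta_x=\max\{\alpha,\ \theta-f_x\}.$$
Let $j$ be the largest size of a member of $\mathcal C$. Put $\lambda=\ln(2|\mathcal C|/\alpha)$ and $M=\lceil\ln(8/\alpha)\rceil$.

**Definition 2** (Regularity)**.** *Let $B\ge1$. A distribution is $B$-regular if there are an ordering of $I$ and numbers $0<p_a\le B/(B+1)$ such that, for every item $a$ and every outcome of the earlier items,*
$$p_a/B\ \le\ \Pr[a\in v\mid\text{earlier items}]\ \le\ p_a .$$

This is a sparse, multiplicative version of the Santha–Vazirani condition [21]. The following distributions are regular.

1. Independent items with frequencies in $(0,1/2]$, with $B=1$.
2. Any mixture of product distributions whose probabilities for item $a$ lie in $[p_a/B,p_a]$.
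3. Any distribution proportional to $\exp(\sum_{a\in v}s_a+\sum_{\{a,b\}\subseteq v}s_{ab})$ with $\sum_b|s_{ab}|\le W$ and $s_a\le-W$ for all $a$. Here $B=e^{2W}$, because the bounds hold conditionally on all other items.
4. An *arbitrary* distribution in which each membership bit is then flipped independently with probability $\eta\in(0,1/2]$. Here $B=(1-\eta)/\eta$ and $p_a=1-\eta$.

Write $p_y=\prod_{a\in y}p_a$, and define
$$K=\max_{T\subseteq I}\ \sum_{x\in\mathcal C,\ x\supseteq T}\frac{p_{x\setminus T}}{\Delta_x^2}.\tag{1}$$

A regular distribution can be generated from independent uniform variables $U_a\in[0,1]$. Process the items in order, and include $a$ when $U_a$ is at most its conditional probability [20]. Write $v=\Phi(U)$, $q_a=p_a/B$ and $q_y=\prod_{a\in y}q_a$. Whatever the history,
$$U_a\le q_a\ \Rightarrow\ a\in v,\qquad U_a>p_a\ \Rightarrow\ a\notin v.\tag{2}$$
In particular, $q_y\le f_y\le p_y$ for every $y$.

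## IV. A Self-Certifying Frequency Oracle

Let $H$ be a nonempty public family of itemsets, and let $Y_H(v)$ count the members of $H$ contained in $v$. Given an accuracy $\Delta\le1$ and a failure probability $\beta\le1/2$, the oracle tries $L=1,2,4,\dots$ as follows.

Each trial uses $\lceil CL\ln(2|H|/\beta)/(\epsilon\Delta)^2\rceil$ fresh users, where $C$ is a large constant. A user forms a vector $u$ indexed by $H\cup\{\perp\}$.

- If $Y_H(v)\le L$, she sets $u_x=\mathbf 1[x\subseteq v]/\sqrt L$ and $u_\perp=0$.
- Otherwise she sets $u_\perp=1$ and all other coordinates to 0.

She reports $u$ through Lemma 1. Let $\bar u$ be the average of the decoded reports. If $\bar u_\perp\le\Delta/2$ or $L\ge|H|$, the oracle stops and returns $\hat f_x=\sqrt L\,\bar u_x$.

Let $L(H,\Delta)$ be the least integer $L\ge1$ with $\Pr[Y_H(v)>L]\le\Delta/4$. Set $L(\emptyset,\Delta)=0$.

**Theorem 1** (Oracle)**.** *Let $\epsilon\le1$. With probability at least $1-\beta$, all estimates are within $\Delta$, and the number of users is*
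$$O\!\left(\frac{L(H,\Delta)\ln(2|H|/\beta)}{\epsilon^2\Delta^2}\right).$$

*Proof.* There are at most $\log_2|H|+2$ trials. By Lemma 1 and a union bound, with probability $1-\beta$ every coordinate of $\bar u$, in every trial, is within $\Delta/(8\sqrt L)$ of its mean. Assume this, and put $\tau_L=\Pr[Y_H(v)>L]$.

Then $|\bar u_\perp-\tau_L|\le\Delta/8$. Also, $\hat f_x$ is within $\Delta/8$ of $\Pr[x\subseteq v,\ Y_H(v)\le L]$, which lies in $[f_x-\tau_L,f_x]$. When the oracle stops we have $\tau_L\le5\Delta/8$, so the error is at most $\Delta$.

The oracle stops no later than the first trial with $\tau_L\le\Delta/4$. That trial has $L\le2L(H,\Delta)$, and the trial sizes grow geometrically. □

## V. Proposed Method

### A. Mining above a Threshold

Border-Certified Mining, $\mathrm{BCM}(\theta,\alpha)$, combines Apriori [1] with successive elimination [11]. It runs three steps for each level $i=1,2,\dots$.

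**Step 1: Generate.** Let $H_1$ contain all singletons. For $i\ge2$, let $H_i$ contain the $i$-sets all of whose $(i-1)$-subsets were accepted. Stop if $H_i$ is empty. Otherwise set $A=H_i$.

**Step 2: Eliminate.** Let $\Delta$ range over $2^{s}\alpha/2$, for $s=\lceil\log_2(1/\alpha)\rceil$ down to $0$. For each $\Delta$, if $A$ is nonempty, call the oracle on $A$ with accuracy $\Delta$. Delete from $A$ every $x$ with $\hat f_x+\Delta<\theta$.

**Step 3: Accept.** List the remaining members of $A$ with their last estimates.

The $t$-th oracle call uses $\beta=1/(20t^2)$. Each user sends one bit, so BCM is $\epsilon$-LDP. It needs no information about $D$.

Define $A_{i,\Delta}=\{x\in\mathcal C:\ |x|=i,\ \Delta_x\le4\Delta\}$.

**Theorem 2** (BCM: Every Distribution)**.** *Let $\epsilon\le1$. On every $D$, BCM is correct and uses*
$$O\Big(\frac{\lambda}{\epsilon^2}\sum_{i\le j}\sum_{\Delta}\frac{L(A_{i,\Delta},\Delta)}{\Delta^2}\Big)\ \le\ O\Big(\frac{\lambda}{\epsilon^2}\sum_{x\in\mathcal C}\frac1{\Delta_x^2}\Big)\tag{3}$$
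*users, where $\Delta$ ranges over the values in Step 2.*

*Proof.* Since $\sum_t1/(20t^2)<0.1$, all calls satisfy Theorem 1 with probability at least $0.9$. Assume this.

An itemset with $f_x\ge\theta$ is never deleted, so by induction on its size it is accepted. An itemset that survives a call with accuracy $\Delta$ has $f_x\ge\theta-2\Delta$. The last call has $\Delta=\alpha/2$, so accepted itemsets have $f_x\ge\theta-\alpha$. The output is therefore valid.

The accepted family is closed under taking nonempty subsets, so $H_i\subseteq\mathcal C$. The first call at each level has $\Delta\ge1/2$, and hence $\Delta_x\le4\Delta$ for all $x$. In a later call, each $x\in A$ has survived accuracy $2\Delta$, so again $\Delta_x\le4\Delta$. Thus $A\subseteq A_{i,\Delta}$.

There are $O(jM)$ calls, so the logarithm in Theorem 1 is $O(\lambda)$. This gives the first bound. The second follows from $L(A,\Delta)\le|A|$ and $\sum_{\Delta\ge\Delta_x/4}\Delta^{-2}=O(\Delta_x^{-2})$. □

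**Theorem 3** (BCM: Regular Distributions)**.** *Let $\epsilon\le1$. On a $B$-regular distribution, BCM uses $O(\lambda M(eM)^jK/\epsilon^2)$ users.*

*Proof.* Fix a nonempty $A=A_{i,\Delta}$, and put
$$\kappa=\max_T\sum_{x\in A,\ x\supseteq T}p_{x\setminus T}.$$
Taking $T\in A$ shows that $\kappa\ge1$. Since $\Delta_x\le4\Delta$ on $A$, we also have $\kappa\le16\Delta^2K$.

Let $S$ be a set of at most $iM$ items. Grouping the members of $A$ by $T=x\cap S$ gives
$$\sum_{x\in A}p_{x\setminus S}\le\kappa\sum_{s\le i}\binom{iM}{s}\le(eM)^i\kappa .$$
We apply this $M$ times, summing over $x_M$ first with $S=x_1\cup\dots\cup x_{M-1}$. Using $f_y\le p_y$,
$$\mathrm E[Y_A^M]\le\sum_{x_1,\dots,x_M\in A}p_{x_1\cup\dots\cup x_M}\le\big((eM)^i\kappa\big)^M .$$
By Markov's inequality, $Y_A$ exceeds $e(eM)^i\kappa$ with probability at most $e^{-M}\le\alpha/8\le\Delta/4$. Hence $L(A,\Delta)=O((eM)^i\Delta^2K)$. Substitute this into (3), and sum over the $O(M)$ values of $\Delta$ and over $i\le j$. □

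### B. Top-k Mining

For $\ell\ge2$, let $J$ be the least positive integer with $\ell^J\ge k$, and put
$$N(k,\ell)=\max\{\ell^J,\ k^{1+1/J}\}.$$
If $k=\ell^c$, the exponent of $\ell$ in $N$ equals $1$ for $c\le1/2$ and $2c$ for $1/2\le c\le1$. It then stays at $2$ until $c=4/3$, and rises again. Flat and rising stretches continue to alternate.

Put $\gamma=\alpha/2$. We stop a run of $\mathrm{BCM}(\theta,\gamma)$ after any level at which it has accepted at least $k$ itemsets in total, and call such a run *full*. The protocol performs a binary search over $\theta\in\{0,\gamma,2\gamma,\dots\}$, up to the first grid point above $1+\gamma$. It finds a full run at some $\theta$ and a run at $\theta+\gamma$ that is not full. It outputs the list of the latter, extended to $k$ itemsets from the list of the former. Oracle calls are numbered consecutively across runs.

**Theorem 4** (Top-$k$: Upper Bound)**.** *Let $\epsilon\le1$. This protocol is correct on every $D$. For every $\ell\ge2$ with $\Pr[|v|>\ell]\le\alpha/16$, it uses*
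$$O\!\left(\frac{N(k,\ell)}{\epsilon^2\alpha^2}\,\ln\frac{2dk}{\alpha}\,\ln(2k)\,\ln\frac2\alpha\right)$$
*users. It does not need to know $\ell$.*

*Proof.* Assume again that all calls succeed. The correctness argument of Theorem 2 applies to every $\theta\ge0$. The run at $0$ deletes nothing, so it is full. The run at the last grid point accepts nothing. The search therefore finds the required pair.

Every unlisted itemset has frequency below $\theta+\gamma$, and every listed itemset has frequency at least $\theta-\gamma$. So the output is valid.

When level $i\ge2$ begins, fewer than $k$ itemsets have been accepted. Write each member of $H_i$ as an increasing $i$-tuple. Deleting any one coordinate leaves an accepted set. The Loomis–Whitney inequality [16] says that a finite set of $i$-tuples has size at most the $(i-1)$-th root of the product of the sizes of these $i$ projections. Hence $|H_i|\le k^{i/(i-1)}$.

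A transaction with at most $\ell$ items thus contains at most $\ell^J$ members of $H_i$ if $i\le J$, and at most $k^{1+1/J}$ if $i>J$. Every call has $\Delta/4\ge\alpha/16$, so $L(A,\Delta)\le N(k,\ell)$.

An accepted $i$-set implies that $2^i-1$ itemsets are accepted, so each run has at most $\log_2k+1$ levels. There are $O(\ln(2/\alpha))$ runs, and $|H_i|\le\max\{d,k^2\}$. The bound follows from Theorem 1 and $\sum_\Delta\Delta^{-2}=O(\alpha^{-2})$. □

### C. Large Privacy Budgets

SVSM partitions the users and does not split a user's budget. For large $\epsilon$, splitting the budget gives a quadratic gain, because two reports from one user can be multiplied. Below, $\tilde O$ and $\tilde\Theta$ hide the logarithms in Theorem 4.

**Theorem 5** (Top-$k$: Large Budgets)**.** *Let $\epsilon\ge2$, and suppose that $|v|\le\ell$ always, with $\ell$ known. Then top-$k$ mining is possible with $\tilde O((1+\ell/\epsilon+k^2/\epsilon^2)/\alpha^2)$ users.*

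*Proof.* We change only the oracle. Let $b=\lfloor\epsilon/2\rfloor$, and suppose a user holds a 0/1 vector $w$ with at most $R$ ones. She sends $b$ independent 1-LDP reports of $w/\sqrt R$. Their rescaled average $\hat w$ is unbiased for $w$. Given $w$, each of its coordinates has second moment at most $1+8R/b$.

At level 1, let $w$ be the indicator vector of $v$, with $R=\ell$.

At level $i\ge2$, let $w$ indicate which accepted $(i-1)$-sets lie in $v$, with $R=k$. The user produces two conditionally independent estimates $\hat w$ and $\hat w'$, at total privacy cost $2b\le\epsilon$. Each candidate $x$ is the union of two accepted $(i-1)$-sets $y$ and $y'$. The product $\hat w_y\hat w'_{y'}$ has mean $f_x$ and second moment at most $(1+8k/b)^2$.

With second moments at most $V$, the median of means estimates all of $H$ within $\Delta$ from $O(V\ln(2|H|/\beta)/\Delta^2)$ users, except with probability $\beta$. The rest of the proof of Theorem 4 is unchanged. □

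## VI. Optimality

### A. One Distribution against Many

Let $\mathcal R$ be the set of positive functions $r$ on transactions with $\mathrm E_Dr=1$ and $\max r\le e^\epsilon\min r$. Given finitely many alternative distributions $D_x$, put $a_x(r)=\mathrm E_{D_x}r-1$.

**Lemma 2** (Certification)**.** *Suppose an $\epsilon$-LDP protocol is correct on $D$ and on every $D_x$, and uses $n$ users on $D$. Suppose that, for each $x$, no output is valid for both $D$ and $D_x$. Suppose also that $a_x(r)\ge e^{-1}-1$ for all $x$ and all $r\in\mathcal R$, which is automatic when $\epsilon\le1$. Then, for all weights $w_x\ge0$,*
$$n\cdot\sup_{r\in\mathcal R}\sum_xw_xa_x(r)^2\ \ge\ 0.98\sum_xw_x .$$

*Proof.* Stop the protocol just before it contacts user $n+1$. The stopped protocol is still $\epsilon$-LDP. Let $P$ and $P_x$ be the joint laws of its coins and transcript under $D$ and $D_x$.

Consider the event that the protocol finishes with an output valid for $D$. It has probability at least $0.8$ under $P$ and at most $0.1$ under $P_x$. By Pinsker's inequality, $\mathrm{KL}(P\|P_x)\ge0.98$.

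Fix the coins and a possible transcript. Collect, for each user, the factors that come from her messages. The probability of the transcript then takes the form $\prod_{t\le n}Q_t(v_t)$. By privacy, $r_t=Q_t/\mathrm E_DQ_t$ belongs to $\mathcal R$. Since users are independent,
$$\frac{dP_x}{dP}=\prod_{t\le n}\big(1+a_x(r_t)\big).$$
The $t$-th factor is itself a likelihood ratio, for the experiment in which only user $t$ draws from $D_x$. Hence $\mathrm E_P\,a_x(r_t)=0$.

We have $-\ln(1+a)\le-a+a^2$ for $a\ge e^{-1}-1$. Therefore
$$0.98\le\mathrm{KL}(P\|P_x)\le\sum_{t\le n}\mathrm E_P\,a_x(r_t)^2 .$$
Multiply by $w_x$ and sum over $x$. □

For $\epsilon\le1$, every $r\in\mathcal R$ satisfies
$$\|r-1\|_\infty^2\le(e^\epsilon-1)^2\le3\epsilon^2.\tag{4}$$

### B. A Lower Bound at Every Regular Distribution

**Theorem 6** (Instance Lower Bound)**.** *Let $\epsilon\le1$ and let $D$ be $B$-regular. Define $\mathcal C$, $j$ and $K$ from $(\theta,\alpha)$. Let $0<\theta'\le\theta$ and $0<\alpha'\le\min\{\alpha,\theta'/6\}$. Suppose that $f_y\ge B^j\theta'$ for every proper subset $y$ of every member of $\mathcal C$. Then*
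$$\mathrm{OPT}(D;\theta',\alpha')\ \ge\ \frac{K}{28\,(4B)^j\,\epsilon^2}.$$

*Proof.* We perturb the law of $U$ in the representation $v=\Phi(U)$. Define
$$h_a(U_a)=\begin{cases}1/q_a&\text{if }U_a\le q_a,\\-1/(1-p_a)&\text{if }U_a>p_a,\\0&\text{otherwise,}\end{cases}\qquad h_y=\prod_{a\in y}h_a .$$
The condition $p_a\le B/(B+1)$ is equivalent to $q_a\le1-p_a$. Thus
$$\mathrm Eh_a=0,\qquad\mathrm E|h_a|=2,\qquad|h_a|\le1/q_a,\qquad\mathrm Eh_a^2\le2/q_a .$$

For $x\in\mathcal C$, let $\delta_x=\max\{\theta'-f_x,\ 3\alpha'\}$, so that $\delta_x\le3\Delta_x$. Let $D_x$ be the law of $\Phi(U)$ when $U$ has density $1+\delta_xh_x$.

*The density is valid.* It integrates to 1. If $h_x<0$, then $h_a<0$ for some $a\in x$, and so $h_x\ge-1/\big((1-p_a)q_{x\setminus a}\big)$. It suffices to show that $\delta_x\le(1-p_a)q_{x\setminus a}$ for every $a\in x$.

By hypothesis, $q_{x\setminus a}\ge B^{-(j-1)}f_{x\setminus a}\ge B\theta'$. Since $1-p_a\ge1/(B+1)$,
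$$(1-p_a)\,q_{x\setminus a}\ge\theta'/2\ge3\alpha' .$$
Since $f_x\ge q_x$ and $q_a+1-p_a\ge1/B$,
$$f_x+(1-p_a)\,q_{x\setminus a}\ge(q_a+1-p_a)\,q_{x\setminus a}\ge\theta' .$$
Together these give the required bound on $\delta_x$.

*No output is valid for both $D$ and $D_x$.* Where $h_x\ne0$, the membership of every $a\in x$ is forced by (2). There, $x\subseteq\Phi(U)$ holds exactly when $U_a\le q_a$ for all $a\in x$. Hence
$$\mathrm E\big[h_x\mathbf 1[x\subseteq\Phi(U)]\big]=q_x\cdot\frac1{q_x}=1 .$$
The frequency of $x$ under $D_x$ is therefore $f_x+\delta_x\ge\theta'$. An output valid for $D_x$ must list $x$, with an estimate of at least $f_x+2\alpha'$. Such an output is not valid for $D$.

*The alternatives are hard to detect.* Let $T$ attain the maximum in (1), and keep only the alternatives with $x\supseteq T$. For $r\in\mathcal R$, put $G(U)=r(\Phi(U))-1$. Let $G_T$ be the integral of $Gh_T$ over the variables $U_a$ with $a\in T$. Then
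$$a_x(r)=\delta_x\,\mathrm E[G_T\,h_{x\setminus T}],\qquad\|G_T\|_\infty\le2^{|T|}\|r-1\|_\infty .$$
The functions $h_y$, for $y\subseteq I\setminus T$, are orthogonal, and $\mathrm Eh_y^2\le(2B)^{|y|}/p_y$. Bessel's inequality and (4) give
$$\sum_{x}\frac{p_{x\setminus T}}{(2B)^{|x\setminus T|}}\cdot\frac{a_x(r)^2}{\delta_x^2}\ \le\ 4^{|T|}\cdot3\epsilon^2 .$$

Take $w_x=p_{x\setminus T}/\delta_x^2$. Since $(2B)^{|x\setminus T|}4^{|T|}\le(4B)^j$, we get $\sum_xw_xa_x(r)^2\le3(4B)^j\epsilon^2$. Since $\delta_x\le3\Delta_x$, we get $\sum_xw_x\ge K/9$. Lemma 2 finishes the proof. □

**Corollary 1** (Instance Comparison)**.** *Let $\epsilon\le1$ and $\alpha\le\theta/7$. On every $B$-regular $D$, the number of users of $\mathrm{BCM}(\theta,\alpha)$ is at most*
$$O\big(\lambda M(4eBM)^j\big)\cdot\mathrm{OPT}\big(D;\ B^{-j}(\theta-\alpha),\ B^{-j}\alpha\big).$$
*If $B=1$ and no itemset has frequency in $[\theta-\alpha,\theta)$, the same bound holds with $\mathrm{OPT}(D;\theta,\alpha)$.*

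*Proof.* Both choices of $(\theta',\alpha')$ satisfy the hypotheses of Theorem 6. Combine it with Theorem 3. □

**Smoothed data.** Take any distribution and flip each bit with probability $\eta$, as in Section III-B. Then $K\ge2^{-j}\sum_{x\in\mathcal C}\Delta_x^{-2}$. Up to the factors and the change of parameters above, the simple sum in (3) is therefore necessary as well as sufficient. Each frequent itemset and each member of the negative border costs $1/(\epsilon\Delta_x)^2$ users.

**Sparse data.** Take $m$ independent items of frequency $p\le1/2$, with $mp\ge1$, $2p^2\le\theta\le p$ and $\alpha\le\theta/7$. Only singletons are frequent, and $\mathcal C$ consists of the singletons and pairs. Formula (1) gives
$$K=\Theta\big(mp/\alpha^2+(mp)^2/\theta^2\big).$$
When the mean length $mp$ is much larger than $(\theta/\alpha)^2$, the dominant cost is that of ruling out pairs.

### C. The Minimax Rate for Top-k

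Let $\phi_i(\epsilon)=\epsilon^2$ for $\epsilon\le1$, and $\phi_i(\epsilon)=\epsilon^i$ for $\epsilon>1$.

**Theorem 7** (Top-$k$: Lower Bound)**.** *Let $d\ge\ell\ge2$, $\alpha\le2^{-J}/12$ and $\epsilon>0$. Suppose an $\epsilon$-LDP protocol for top-$k$ mining is correct on all distributions with $|v|\le\ell$, and uses $n$ users on each. Then*
$$n\ \ge\ \frac{N(k,\ell)}{74\,(8J+8)^{J+1}\,\alpha^2\,\phi_{J+1}(\epsilon)} .$$

*Proof.* Let $1\le i\le m\le\ell$ satisfy $i\le J+1$ and $\sum_{s=1}^{i-1}\binom ms<k$. We first show that
$$n\ \ge\ \frac{\binom mi}{74\cdot4^i\,\alpha^2\,\phi_i(\epsilon)}.\tag{5}$$

Let $D$ be uniform on the subsets of a fixed set $S$ of $m$ items. For each $i$-set $x\subseteq S$, let $D_x$ have density $1+\zeta\chi_x$ with respect to $D$. Here $\chi_x(v)=(-1)^{|x\setminus v|}$ and $\zeta=3\alpha2^i\le1/2$.

Under $D_x$, a set $y\subseteq S$ has frequency $2^{-|y|}(1+\zeta)$ if $y\supseteq x$, and $2^{-|y|}$ otherwise. So $x$ has frequency $2^{-i}+3\alpha$. Any other itemset with frequency above $2^{-i}$ is a subset of $S$ of size less than $i$, and there are fewer than $k$ of those. An output valid for $D_x$ must therefore list $x$, with an estimate of at least $2^{-i}+2\alpha$. Such an output is not valid for $D$.

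For $r\in\mathcal R$ we have $a_x(r)=\zeta\hat r(x)$, where $\hat r(x)=\mathrm E_D[r\chi_x]$. In particular $|a_x(r)|\le1/2$, so Lemma 2 applies for every $\epsilon$.

If $\epsilon\le1$, Parseval's identity and (4) give $\sum_x\hat r(x)^2\le3\epsilon^2$.

If $\epsilon>1$, we use the hypercontractive inequality [18, Chapter 9]. It states that $\sum_y(s-1)^{|y|}\hat r(y)^2\le\|r\|_s^2$ for $1<s\le2$. Take $s=1+1/\epsilon$. Since $r\le e^\epsilon$ and $\mathrm E_Dr=1$, we have $\|r\|_s^s\le e$. Hence $\sum_x\hat r(x)^2\le e^2\epsilon^i$.

In both cases $\sum_xa_x(r)^2\le72\cdot4^i\alpha^2\phi_i(\epsilon)$. Lemma 2 with unit weights gives (5).

We now make two choices of $(i,m)$. For $i\ge2$, note that $\sum_{s=1}^{i-1}\binom ms\le m^{i-1}$.

- Take $i=J$ and $m=\ell$. The counting condition holds by the minimality of $J$.
- Take $i=J+1$ and $m=\lceil k^{1/J}\rceil-1$. Then $m^J<k$ and $k^{1/J}/2\le m\le\ell$.

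If $m\ge i$, use $\binom mi\ge(m/i)^i$ in (5). If $m<i$, then $(m/i)^i<1$, and the same bound follows from (5) applied to one item and level one. The two choices give the two terms of $N(k,\ell)$. □

For $\epsilon\le1$, Theorems 4 and 7 give the rate stated in the abstract. They also show that a budget above 1 saves at most a factor $\epsilon^{J+1}$, apart from the gap between the two theorems. For $k\le\ell$ the saving is known up to logarithms.

**Corollary 2** (All Budgets)**.** *Let $2\le k\le\ell\le d$ and $\alpha\le1/24$. For every $\epsilon>0$, the minimax number of users for top-$k$ mining with $|v|\le\ell$ is*
$$\tilde\Theta\left(\frac1{\alpha^2}\Big(1+\frac{\ell}{\min\{\epsilon,\epsilon^2\}}+\frac{k^2}{\epsilon^2}\Big)\right).$$

*Proof.* For the upper bound, use Theorem 5 if $\epsilon\ge2$. Otherwise use Theorem 4 with budget $\min\{\epsilon,1\}$.

For the lower bound, apply (5) with $(i,m)=(1,\ell)$ and, if $k\ge3$, with $(i,m)=(2,k-1)$. The term $1/\alpha^2$ is needed even without privacy, to distinguish frequency $1/2$ from $1/2+3\alpha$. If $k=2$, the last term is dominated by the others. □

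When $i=2$, all the distributions $D_x$ have the same item frequencies. A rule that selects $O(k)$ candidates from item frequencies alone therefore misses the planted pair for most of the $\binom{k-1}2$ choices of $x$, once $k$ is large. The quadratic term is the price of replacing such a guess by a guarantee.

## VII. Related Work

After SVSM [24], protocols such as LDP-FPMiner [4] improved empirical accuracy. We know of no earlier matching bounds for top-$k$ or threshold itemset mining under LDP.

For single items, Zhou et al. [25] proved nearly matching non-interactive bounds of order $\ell/(\epsilon\alpha)^2$, up to logarithms. Cormode, Kulkarni and Srivastava [5] studied marginals of a fixed order. Edmonds, Nikolov and Ullman [10] characterized non-interactive release of a fixed query workload. In mining, the relevant workload depends on the unknown distribution.

BCM is built from known parts [1], [7], [11]. Measuring the number of candidates per user before estimating them is an idea from [24]. Mannila and Toivonen [17] showed that the border governs mining with exact frequency tests, and Corollary 1 is a private, statistical counterpart of their result. Geerts, Goethals and Van den Bussche [12] bounded the number of candidates by the Kruskal–Katona theorem, and our Loomis–Whitney bound is a weaker form of theirs. Maxima of the form (1) are the parameters of Kim–Vu concentration [15]. The moment estimate in Theorem 3 is a standard tool for upper tails [13].

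The closest lower bound is that of Dagan and Shamir [6], who studied detection of a planted parity under communication and memory limits. The distributions in Theorem 7 are theirs, and Ullman [22] proved a related bound for non-interactive private selection. Lemma 2 follows the method of changing one user at a time, used by Braverman et al. [3] and by Duchi and Rogers [8]. Orthogonal perturbations are also central to [2]. Duchi and Ruan [9] developed distribution-specific complexity measures for LDP estimation. What Theorem 6 adds is a family of orthogonal alternatives around every regular distribution, together with the conditioning on $T$ that makes the bound match a protocol.

## VIII. Conclusions

For $\epsilon\le1$ and regular data, the cost of locally private itemset mining is governed by the weighted count (1) of the frequent itemsets and their negative border. One protocol attains this cost, within the factors and the change of parameters in Corollary 1, without knowing the distribution. For top-$k$ mining, the same approach gives the minimax rate $N(k,\ell)/(\epsilon\alpha)^2$ up to logarithms, when $J$ is bounded, $\epsilon\le1$ and $\alpha\le2^{-J}/12$.

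Three questions remain. Our gaps grow at least exponentially with $j$ and $J$. We prove no instance lower bound for distributions in which some item is almost determined by the others. Finally, when $\alpha$ is much larger than $2^{-J}$, our construction reaches only itemsets of size about $\log_2(1/\alpha)$, and we do not know the minimax rate.
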